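# ON GENERALIZED BAYES MINIMAX ESTIMATION OF A NORMAL MEAN VECTOR FOR GENERAL QUADRATIC LOSS AND UNKNOWN COVARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\Sigma)$ and $S\sim W_p(n,\Sigma)$ be independent, and let the loss be $(d-\theta)'Q(d-\theta)/\operatorname{tr}Q\Sigma$ with $Q$ known and positive definite. Hierarchical Bayes minimax estimators are available when $\Sigma$ is known. We construct generalized Bayes minimax estimators when $\Sigma$ is completely unknown. They are explicit averages of ridge estimators and have smaller risk than $X$ at every $(\theta,\Sigma)$. The construction applies when $p\ge5$ and $n\ge\max(20p,665)$, and a blockwise version applies whenever $p\ge5$ and $n\ge665$. The priors are improper, and we show that this is unavoidable within a natural class. For $n\ge p\ge3$, no proper prior gives a minimax estimator if it is invariant under the orthogonal group of $Q$ and makes $\theta$, given $\Sigma$, a mixture of centered normals.

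*AMS subject classifications:* 62C20, 62C10, 62H12.
*Keywords and phrases:* Stein estimation; minimaxity; hierarchical Bayes; unknown covariance matrix.

## 1. Introduction

Let $X\sim N_p(\theta,\Sigma)$ and $S\sim W_p(n,\Sigma)$ be independent, with $\Sigma$ positive definite and otherwise unknown. We estimate $\theta$ under the loss

$$L(\theta,\Sigma,d)=\frac{(d-\theta)'Q(d-\theta)}{\operatorname{tr}Q\Sigma}.\tag{1.1}$$

The estimator $X$ has constant risk 1 and is minimax, since it is minimax for each fixed $\Sigma$. Thus an estimator is minimax exactly when its risk never exceeds that of $X$.

For known $\Sigma$, Strawderman (2003), extending Berger (1976), gave a large class of hierarchical Bayes minimax estimators. Our aim is to remove the assumption that $\Sigma$ is known from the hierarchical part of his main theorem, and to determine whether propriety of the prior can be kept.

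Minimax estimators for (1.1) with $\Sigma$ unknown were found by Berger, Bock, Brown, Casella and Gleser (1977), Gleser (1979, 1986) and Berger and Haff (1983). They were constructed directly, without a prior. Generalized Bayes minimax estimators are known in two neighboring problems. One has the invariant loss $(d-\theta)'\Sigma^{-1}(d-\theta)$ (Lin and Tsai, 1973; Yuasa and Kubokawa, 2021). In the other, $\Sigma$ is known up to a scalar (Maruyama and Strawderman, 2005). The recent proper Bayes multiple shrinkage estimators of Bhagwat, Strawderman and George (2026) also require known covariance. We know of no earlier minimaxity proof for a generalized Bayes estimator, other than $X$, under (1.1) with unrestricted $\Sigma$.

Section 2 recalls the case of known $\Sigma$. Sections 3 and 4 treat unknown $\Sigma$ with $Q=I$, and Section 5 passes to general $Q$.

We write $W_p(n,\Sigma)$ for the Wishart law with mean $n\Sigma$, $\|\cdot\|$ for the Euclidean norm, and $\nabla g$ for the Jacobian of $g(x,S)$ in $x$. Throughout, $N=n+1$.

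The main contributions are Theorems 3.2 and 4.1. The first gives a sufficient condition for minimaxity, which can be met for $p\ge5$ and $n\ge\max(20p,665)$. The second excludes invariant proper priors with radially nonincreasing marginals, for all $n\ge p\ge3$.

## 2. The case $\Sigma$ known

The following is the proper Bayes form of Theorem 3.2(c) and Example 4.1(b) of Strawderman (2003).

**Theorem 2.1** (Berger, 1976; Strawderman, 2003). *Let $\Sigma$ be known and $p\ge5$. Suppose*

$$\theta\mid\lambda\sim N_p\Big(0,\frac c\lambda\Sigma Q\Sigma-\Sigma\Big),\qquad h(\lambda)\propto\lambda^{-a},\quad0<\lambda<1,$$

*where $c\Sigma Q\Sigma-\Sigma$ is positive definite and $(6-p)/2\le a<1$. Then the proper Bayes estimator is minimax.*

Strawderman allows more general mixing densities $h$, under the conditions on $\lambda h'/h$ of Fourdrinier, Strawderman and Wells (1998). His proof changes variables so that superharmonicity can be used, and the change of variables depends on $\Sigma$.

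We keep two ideas from this work: the prior covariance $\Sigma Q\Sigma$, and a condition on $\lambda h'/h$. A different minimaxity proof is needed. Stein's (1981) identity now produces the term $\operatorname{tr}(\Sigma\nabla g)$, in which $g$ depends on $S$ and $\Sigma$ may be arbitrarily ill conditioned.

## 3. Results for the case $\Sigma$ unknown, $Q=I$

Fix real numbers $m>p$ and $0<b<p-2$. Consider the prior

$$\theta\mid\Sigma,\lambda\sim N_p(0,\lambda^{-1}\Sigma^2),\qquad(\lambda,\Sigma)\sim h(\lambda)|\Sigma|^{(n-m-p)/2}\,d\lambda\,d\Sigma,\quad0<\lambda<\infty,\tag{3.1}$$

where $h$ is positive, continuously differentiable, and satisfies

$$-\frac{p+2}2\le\frac{\lambda h'(\lambda)}{h(\lambda)}\le-\frac{p+2-b}2,\qquad\int_0^1\lambda^{p/2}h(\lambda)\,d\lambda<\infty.\tag{3.2}$$

Put $f(\lambda)=\lambda^{p/2+1}h(\lambda)$ and $H(y)=Ef(y/\chi^2_{m+1})$. Then $0\le\lambda f'/f\le b/2$, and hence $0\le yH'/H\le b/2$. Also $H(y)\le Cf(y)$, so $\int_0^1H(y)\,dy/y<\infty$ and $H(0+)=0$.

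For $k>0$ define, at the point $(x,S)$,

$$R_k=(S+kI)^{-1},\quad q_k=x'R_kx,\quad a_k=\frac1{1+q_k},\quad u_k=a_kR_kx,\quad w_k=\frac{H(ka_k)}{k\,a_k^{m/2}}\,|R_k|^{1/2}.\tag{3.3}$$

As $k\to\infty$, $w_k=O(k^{(b-p)/2-1})$, so $w_k$ and $kw_k$ are integrable. We write $\langle\cdot\rangle$ for the average over $k$ with density proportional to $w_k$. We write $\langle\!\langle\cdot\rangle\!\rangle$ for the average over two independent copies $k,j$.

**Theorem 3.1.** *Let $n\ge p$. Under (3.1) and (3.2), the posterior is proper, $\theta$ has a finite posterior second moment, and its posterior mean is*

$$\delta_h(x,S)=x-g(x,S),\qquad g=\langle ku_k\rangle.$$

*Thus $\delta_h$ is generalized Bayes for the loss $\|d-\theta\|^2$. It is generalized Bayes for (1.1) when the prior is multiplied by $\operatorname{tr}\Sigma$.*

*Proof.* Let $\Lambda=\Sigma^{-1}$, $\eta=\Lambda\theta$ and $T=S+xx'$. Then

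$$u_k=(T+kI)^{-1}x,\qquad x'u_k=1-a_k,\qquad|T+kI|=|S+kI|/a_k.$$

The posterior density of $(\Lambda,\eta,\lambda)$ is proportional to

$$|\Lambda|^{(m-p-1)/2}e^{-\operatorname{tr}\Lambda T/2}\cdot\exp\big(\eta'x-\tfrac12\eta'\Sigma\eta-\tfrac12\lambda\|\eta\|^2\big)f(\lambda)/\lambda.$$

The first factor is the $W_p(m,T^{-1})$ kernel. Under that law, for fixed $\eta\neq0$, the variable $\xi=\eta'T\eta/\eta'\Sigma\eta$ is $\chi^2_{m-p+1}$. Moreover

$$\Sigma\eta=\xi^{-1}\big(T\eta+(\eta'T\eta)^{1/2}T^{1/2}\zeta\big),$$

where $\zeta$ is independent of $\xi$, $E\zeta=0$ and $E\|\zeta\|^2=(p-1)/(m-p)$. These facts follow from the usual partition of a Wishart matrix (Muirhead, 1982, Section 3.2). The second factor depends on $\Lambda$ only through $\xi$, so it leaves the law of $\zeta$ unchanged.

Put $k=\lambda\xi$. Given $(\xi,k)$, $\eta$ is $N_p(\xi u_k,\xi(T+kI)^{-1})$, and $(\xi,k)$ has density proportional to

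$$\xi^{(m-1)/2}e^{-a_k\xi/2}f(k/\xi)\,k^{-1}|T+kI|^{-1/2}.$$

Integrating out $\xi$ gives $w_k$, and $E(\theta\mid\xi,k)=Tu_k=x-ku_k$.

Finally, $E(\|\theta\|^2\mid\xi,k)\le C(T)(1+p/\xi)$. Since $\xi^{b/2}f(k/\xi)$ is nondecreasing in $\xi$, comparison with a gamma law gives $E(1/\xi\mid k)\le1/(m-1-b)$. □

We need some properties of these averages. Put

$$\kappa_k=ka_k,\quad\kappa=\langle\kappa_k\rangle,\quad c_k=k\operatorname{tr}R_k,\quad s_k=k\|u_k\|^2/a_k,\quad\beta_k=2\kappa_kH'(\kappa_k)/H(\kappa_k)\in[0,b],$$

$$K_k=k(1-a_k),\qquad\gamma_{kj}=K_k(a_k-a_j)_+,\qquad\Gamma=\langle\!\langle\gamma_{kj}\rangle\!\rangle.$$

Also put

$$z=S^{-1/2}x,\qquad D_k=SR_k,\qquad v_k=S^{1/2}u_k=a_kD_kz,\qquad\omega_{kj}=a_kz'D_k(I-D_j)z.$$

The matrices $D_k$ commute, lie between $0$ and $I$, and decrease in $k$. We have $q_k=z'D_kz$, $\omega_{kk}=s_k$ and $0\le\omega_{kj}\le1-a_k$.

**Lemma 3.1.** *For every $x$ and every positive definite $S$:*

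(a) $\|g\|^2\le b\kappa/(m-b)$.

(b) $\langle\kappa_k[c_k+ms_k+(b+2)(1-s_k)]\rangle\le2(b+2)\kappa$.

(c) $\|v_k\|^2=a_k(1-a_k-s_k)$ *and* $\|v_k-v_j\|^2\le|a_k-a_j|$.

(d) $kv_k'(v_k-v_j)\ge\gamma_{kj}-\kappa_ks_k$.

(e) $k\omega_{kj}\|v_j\|^2\le\gamma_{jk}+\kappa_ks_k+\kappa_js_j$.

(f) $\langle\!\langle k\sqrt{a_ka_j}\rangle\!\rangle\le\kappa$, $\ \langle\!\langle ka_j\rangle\!\rangle\le\kappa$, *and* $\langle\!\langle K_k|a_k-a_j|\rangle\!\rangle\le2\Gamma$.

*Proof.* Since $k\,\partial_k\log a_k=s_k$,

$$2k\,\partial_k\log(kw_k)=\beta_k(1+s_k)-ms_k-c_k.$$

Both $kw_k$ and $k\kappa_kw_k$ vanish at $0$ and $\infty$. Integrating their derivatives gives

$$\langle c_k+ms_k\rangle=\langle\beta_k(1+s_k)\rangle,\qquad\langle\kappa_k(c_k+ms_k)\rangle=\langle\kappa_k(\beta_k+2)(1+s_k)\rangle.\tag{3.4}$$

The first identity gives $\langle s_k\rangle\le b/(m-b)$. Part (a) follows because $\|g\|^2\le\kappa\langle s_k\rangle$ by Cauchy–Schwarz. The second identity gives (b).

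The equality in (c) follows from $D_k^2=D_k-D_k(I-D_k)$. For $j<k$,

$$\|v_k-v_j\|^2\le(u_k-u_j)'(T+jI)(u_k-u_j)\le x'u_j-x'u_k=a_k-a_j.$$

For (d), write

$$kv_k'(v_k-v_j)+\kappa_ks_k=\kappa_k(1-a_k-a_jz'D_kD_jz)$$

and use $z'D_kD_jz\le\min(q_k,q_j)$. The right side is then at least $\kappa_kq_k(a_k-a_j)=\gamma_{kj}$ if $j<k$, and at least $\kappa_k(a_j-a_k)\ge0$ if $j\ge k$.

For (e), if $j\le k$ then $\omega_{kj}\le s_k$ and $\|v_j\|^2\le a_k$. If $j>k$, then

$$D_k(I-D_j)\le(D_k-D_j)+D_j(I-D_j),$$

so $a_j\omega_{kj}\le(a_j-a_k)+a_ks_j$. Multiply by $k(1-a_j)$, and use $\|v_j\|^2\le a_j(1-a_j)$, $k<j$ and $a_k\le a_j$.

For (f), note that $a_k$ and $K_k=kx'(T+kI)^{-1}x$ are nondecreasing in $k$. The first two inequalities hold because nondecreasing functions of $k$ are positively correlated. The third follows from $K_k(a_j-a_k)_+\le\gamma_{jk}$. □

The next lemma controls the effect of adding one observation to $S$.

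**Lemma 3.2.** *Let $p\ge5$, $m>p$, $\tau=m/N\le1/20$ and $\mu=1+13\tau$. Let $\varepsilon$ have density proportional to $(1-\|\varepsilon\|^2)^{(N-p)/2-1}$ on the unit ball of $R^p$, and put $t=\varepsilon/\sqrt{1-\|\varepsilon\|^2}$. For a unit vector $o$, let*

$$L=(1+\|t\|^2)^2(1+(o't)^2)^m.$$

*Then $EL\le1+4.5\tau$, and for every vector $v$ and $i=0,1,2$,*

$$N\,E\big[L\|t\|^{2i}(v't)^2\big]\le\mu\|v\|^2\prod_{l=1}^i\frac{4(p+2l)}{3N}.$$

*Proof.* Take $o$ to be the first coordinate vector. The density of $t$ is proportional to $(1+\|t\|^2)^{-N/2}$. Let $E^*$ denote expectation after reweighting by $L/EL$, and write $t=(t_1,\sqrt{1+t_1^2}\,t^\circ)$. Under $E^*$, $t_1$ and $t^\circ$ are independent.

Compare this law with the spherical density proportional to $(1+\|t\|^2)^{m+2-N/2}$. There $t_1$ and $t^\circ$ are again independent, $t_1$ has the same law, and $\|t^\circ\|$ is stochastically larger. After averaging over the sign of $t_1$ and the direction of $t^\circ$, the function $\|t\|^{2i}(v't)^2$ is increasing in $\|t^\circ\|$.

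The spherical law is that of a $N_p(0,I)$ vector divided by an independent $\chi_d$ variable, where $d=N-p-2m-4$. Since $d-6\ge N-5m\ge3N/4$,

$$E^*\big[\|t\|^{2i}(v't)^2\big]\le\frac{\|v\|^2\prod_{l=1}^i(p+2l)}{(N-5m)^{i+1}}.$$

By Jensen's inequality,

$$\log EL\le E^*\log L\le\frac{2p+m}{N-5m}\le\frac{3\tau}{1-5\tau}.$$

The functions $e^{3\tau/(1-5\tau)}$ and $e^{3\tau/(1-5\tau)}/(1-5\tau)$ are convex. Checking at $\tau=0$ and $\tau=1/20$ shows that they are at most $1+4.5\tau$ and $1+13\tau$, respectively. □

We can now state the main result.

**Theorem 3.2.** *Let $p\ge5$, $m>p$, $b>0$ and $\tau=m/(n+1)\le1/20$. Suppose $h$ satisfies (3.2) and*

$$\Delta:=p-4-\frac b{2\tau}-8b-7(p+14)\tau\ge0.\tag{3.5}$$

(a) *For every $\theta$ and $\Sigma$,*

$$E\|X-\theta\|^2-E\|\delta_h-\theta\|^2\ge\frac{2\Delta}{n+1}\,E\kappa(X,A),$$

*where $A\sim W_p(n+1,\Sigma)$ is independent of $X$.*

(b) *The estimator $\delta_h$ is minimax. If $\Delta>0$, its risk is everywhere smaller than that of $X$.*

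*Proof.* Part (b) follows from (a), since $\kappa>0$. Note that (3.5) implies $b\le2\tau p\le p/10$. Also $\mu\le1.65$.

**Step 1: removing $\Sigma$.** We have $\nabla u_k=a_kR_k-2u_ku_k'$ and $\nabla\log w_k=(m-\beta_k)u_k$. Hence

$$\nabla g=\langle\kappa_kR_k\rangle-2\langle ku_ku_k'\rangle+\langle(m-\beta_k)ku_ku_k'\rangle-\langle ku_k\rangle\langle(m-\beta_k)u_k\rangle'.\tag{3.6}$$

Here $\|ku_k\|\le\|x\|$, $k\|u_k\|^2\le1$ and $\|u_k\|^2\le1/\lambda_{\min}(S)$. Thus $g$ is square integrable and $\nabla g$ is integrable.

Let $Y\sim N_p(0,\Sigma)$ be independent of $(X,S)$. By Stein's identity, the left side of (a) is

$$E\big[2J-\|g(X,S)\|^2\big],\qquad J=Y'\,\nabla g(X,S)\,Y.$$

Put $A=S+YY'$ and $\varepsilon=A^{-1/2}Y$. A change of variables, using $|S|=|A|(1-\|\varepsilon\|^2)$, shows that $\varepsilon$ is independent of $(X,A)$ and has the law in Lemma 3.2. In particular $E\varepsilon\varepsilon'=I/N$.

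Condition on $A$ and on $X=x\ne0$. From now on $E$ refers to $\varepsilon$ alone, and unmarked quantities are evaluated at $(x,A)$. Quantities at $(x,S)$ carry a superscript $S$, and averages at $(x,S)$ are written $\langle\cdot\rangle_S$. It suffices to prove

$$N\,EJ\ge[p-4-5.5b-7(p+14)\tau]\kappa,\qquad\frac N2E\|g^S\|^2\le\Big(\frac b{2\tau}+2.5b\Big)\kappa.\tag{3.7}$$

**Step 2: comparing $S$ with $A$.** Let

$$r=\|\varepsilon\|^2,\quad e_k=\varepsilon'D_k\varepsilon,\quad V_k=\varepsilon'v_k,\quad G_k=V_k^2/a_k,\quad B_k=1-e_k+G_k.$$

By Cauchy–Schwarz, $0\le G_k\le e_k\le r$, so $1-r\le B_k\le1$. The rank-one update formulas give $|S+kI|=(1-e_k)|A+kI|$ and

$$\frac{a_k}{a_k^S}=\frac{B_k}{1-e_k},\qquad a_k^S\,Y'R_k^SY=\frac{a_ke_k}{B_k},\qquad U_k:=Y'u_k^S=\frac{V_k}{B_k}.$$

Consequently

$$\ell_k:=\frac{w_k^S}{w_k}=(1-e_k)^{-1/2}\Big(1+\frac{G_k}{1-e_k}\Big)^{m/2}\frac{H(ka_k^S)}{H(ka_k)}.\tag{3.8}$$

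The last ratio lies between $(a_k^S/a_k)^{b/2}$ and $1$. Let $o_k=v_k/\|v_k\|$, and let $L_k$ be the function in Lemma 3.2 with $o=o_k$. Since $\|v_k\|^2\le a_k$,

$$1\le\ell_k\le(1+\|t\|^2)^{1/2}(1+(o_k't)^2)^{m/2},\qquad\ell_k^2\le(1-r)L_k.$$

A double average at $S$ is a double average at $A$ with the additional weight

$$W=\frac{\ell_k\ell_j}{\langle\ell\rangle^2}\le(1-r)\frac{L_k+L_j}2.\tag{3.9}$$

By Lemma 3.1(a) and $a_k^S\le a_k$, we have $\|g^S\|^2\le b\langle\kappa_k\ell_k\rangle/(m-b)$. Also $E\ell_k\le(EL_k)^{1/2}\le1+2.25\tau$ and $m-b\ge m(1-2\tau)$. Since $(1+2.25\tau)/(1-2\tau)\le1+5\tau$, the second inequality in (3.7) follows.

By (3.6), $J=J_1-J_2+J_3+J_4$, where

$$J_1=\langle\kappa_ke_k/B_k\rangle_S,\qquad J_2=\langle(2+\beta_k^S)kU_k^2\rangle_S-\langle kU_k\rangle_S\langle\beta_k^SU_k\rangle_S,$$

$$J_3=m\langle\!\langle k[U_k(U_k-U_j)-V_k(V_k-V_j)]\rangle\!\rangle_S,\qquad J_4=m\langle\!\langle kV_k(V_k-V_j)\rangle\!\rangle_S.$$

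**Step 3: the first three terms.** We have $\ell_k/(B_k\langle\ell\rangle)\ge1-\langle\ell-1\rangle$, $e_k\le\|t\|^2$, and

$$\ell_j-1\le\ell_j\log\ell_j\le\tfrac12L_j\big(\|t\|^2+m(o_j't)^2\big).$$

Since $NEe_k=p-c_k$ and $p+m\le2m$, Lemma 3.2 with $i=1$ gives

$$N\,EJ_1\ge p\kappa-\langle\kappa_kc_k\rangle-2.2\tau(p+2)\kappa.\tag{3.10}$$

Next, $(1-r)^{1/2}|U_k|\le|t'v_k|$. Use (3.9), Lemma 3.2 with $i=0$, Cauchy–Schwarz, and Lemma 3.1(c) and (f). This gives

$$N\,EJ_2\le\mu\big[(b+2)\langle\kappa_k(1-s_k)\rangle+b\kappa\big].\tag{3.11}$$

Finally,

$$U_k(U_k-U_j)-V_k(V_k-V_j)\ge-\frac{2r|V_kV_j|}{(1-r)^2}.$$

Multiplied by $W$, the right side is at least $-(L_k+L_j)\|t\|^2|t'v_k||t'v_j|$. The same argument with $i=1$ gives

$$N\,EJ_3\ge-4.4\tau(p+2)\kappa.\tag{3.12}$$

**Step 4: the last term.** Define the expectation

$$E'\Phi=\frac N{N-p}E[(1-r)\Phi].$$

It has total mass one, and $N/(N-p)\le1/(1-\tau)\le20/19$. Fix $k$, and let $\partial$ denote differentiation in $\varepsilon$ along $v_k$. Integration by parts on the ball gives $NE[V_k\Phi]=E'[\partial\Phi]$. We apply this with

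$$\Phi=\frac{\ell_k}{\langle\ell\rangle}(V_k-\bar V),$$

where a bar denotes an average at $S$. There is no boundary term, since $|\Phi|\le2(1-r)^{-(m+1)/2}$ and $N-p>m+3$.

With $F_j=\partial\log\ell_j$, we obtain

$$N\,EJ_4=mE'\langle\!\langle kv_k'(v_k-v_j)\rangle\!\rangle_S+mE'\langle k\Psi_k\rangle_S,\tag{3.13}$$

$$\Psi_k=(V_k-\bar V)(F_k-\bar F)-\operatorname{Cov}_S(V,F).$$

By Lemma 3.2, $E'\ell_k\le E'\ell_k^2\le(1+4.5\tau)/(1-\tau)\le\mu$. Also $E'W\ge1/E'\langle\ell^2\rangle\ge3/4$ by Jensen's inequality. Lemma 3.1(d) therefore bounds the first term in (3.13) below by

$$\tfrac34m\Gamma-\mu m\langle\kappa_ks_k\rangle.\tag{3.14}$$

For the second term put $\varphi=1-a_k>0$, so that $v_k'v_j/a_j=\varphi-\omega_{kj}$. Differentiating (3.8) gives

$$F_j=\frac{m-\beta_j^S}{B_j}(\varphi-\omega_{kj})V_j+\frac{\varepsilon'D_jv_k}{1-e_j}\Big(1+\frac{(m-\beta_j^S)G_j}{B_j}\Big).$$

Write this as $F_j=m\varphi V_j+\tilde\rho_j$, where $\tilde\rho_j=\rho_j-m\omega_{kj}V_j$. Since $G_j/B_j\le\|t\|^2$ and $|(m-\beta_j^S)/B_j-m|\le b+m\|t\|^2$,

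$$(1-r)|\rho_j|\le(1+b+m\|t\|^2)\big(\varphi|t'v_j|+|t'D_jv_k|\big).\tag{3.15}$$

Apply $|xy|\le m\varphi x^2+y^2/(4m\varphi)$ to the two terms of $\Psi_k$ that contain $\tilde\rho$. With averages taken over $j$,

$$\Psi_k\ge-2m\varphi\operatorname{Var}_S(V)-\frac{\langle(\tilde\rho_j-\tilde\rho_k)^2\rangle_S}{4m\varphi}.$$

Now $\operatorname{Var}_S(V)\le\langle(V_j-V_k)^2\rangle_S$ and $\tilde\rho_j^2\le2\rho_j^2+2m^2\varphi\,\omega_{kj}V_j^2$. Hence

$$-mk\Psi_k\le\Big\langle2m^2K_k(V_j-V_k)^2+m^2k(\omega_{kj}V_j^2+s_kV_k^2)+\frac k\varphi(\rho_j^2+\rho_k^2)\Big\rangle_S.\tag{3.16}$$

By (3.9) and Lemma 3.2, $NE'[W(\varepsilon'v)^2]\le1.75\|v\|^2$ for every $v$. Average (3.16) over $k$ and take $E'$. By Lemma 3.1(c) and (f), the first term contributes at most $7\tau m\Gamma$. By Lemma 3.1(e), the second contributes at most $1.75\tau m(\Gamma+3\langle\kappa_ks_k\rangle)$.

For the third term, $\varphi^2\|v_j\|^2+\|D_jv_k\|^2\le\varphi(a_j+a_k)$. Thus (3.15) and Lemma 3.2 give

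$$\frac k\varphi E'[W\rho_j^2]\le\frac{3.5}N\Big(1+b+\frac{4\tau(p+4)}3\Big)^2k(a_j+a_k).$$

The same bound holds for $\rho_k$, with $a_j$ replaced by $a_k$. Use Lemma 3.1(f), $b\le p/10$, $\tau\le1/20$ and $1/N\le\tau/p$. The third term then contributes at most

$$\frac{14\tau}p\Big(\frac{19}{15}+\frac p6\Big)^2\kappa\le\tau(0.4p+11)\kappa.$$

Since $8.75\tau<3/4$, the positive term in (3.14) absorbs all the terms in $\Gamma$. Therefore

$$N\,EJ_4\ge-(\mu+5.25\tau)\,m\langle\kappa_ks_k\rangle-\tau(0.4p+11)\kappa.\tag{3.17}$$

**Step 5: conclusion.** Combine (3.10)–(3.12) and (3.17). Apply Lemma 3.1(b), which in particular gives $m\langle\kappa_ks_k\rangle\le2(b+2)\kappa$. The result is

$$\begin{aligned}N\,EJ&\ge\big[p-\mu(3b+4)-10.5\tau(b+2)-\tau(7p+24.2)\big]\kappa\\&=\big[p-4-3b-49.5\tau b-\tau(7p+97.2)\big]\kappa.\end{aligned}$$

As $49.5\tau<2.5$, this proves the first inequality in (3.7). □

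**Examples 3.1.** (a) *A power prior.* The density $h(\lambda)=\lambda^{(b-p)/2-1}$ satisfies (3.2). It gives $\eta=\Sigma^{-1}\theta$ the prior $\|\eta\|^{-b}$, and

$$\delta_h=X-\frac{\int_0^\infty k^{b/2}|R_k|^{1/2}(1+X'R_kX)^{(m-b)/2-1}R_kX\,dk}{\int_0^\infty k^{b/2-1}|R_k|^{1/2}(1+X'R_kX)^{(m-b)/2}\,dk}.$$

For instance, with $p=100$, $n=2019$ and $m=101$, this estimator dominates $X$ for $0<b\le3$.

(b) *The size of the improvement.* For the power prior, (3.4) reads $\langle c_k+(m-b)s_k\rangle=b$. At $(x,A)$ we have $c_k\le\kappa_k(1+x'A^{-1}x)\operatorname{tr}A^{-1}$ and $s_k\le\kappa_k\|A^{-1}x\|^2$. Hence

$$\kappa\ge\frac b{(1+x'A^{-1}x)\operatorname{tr}A^{-1}+m\|A^{-1}x\|^2}.$$

Fix $\tau$ and $c=b/\tau$ satisfying the conditions of Theorem 3.2, and let $n\to\infty$. By Fatou's lemma, the lower limit of the reduction in squared error risk is at least

$$c\,\big[2(p-4)-c-\tau(16c+14p+196)\big]\,E\frac1{\|\Sigma^{-1}X\|^2+\tau^{-1}\operatorname{tr}\Sigma^{-1}}.$$

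For comparison, the estimator $X-c\Sigma^{-1}X/\|\Sigma^{-1}X\|^2$, which requires $\Sigma$ to be known, reduces the risk by $c[2(p-2)-c]E\|\Sigma^{-1}X\|^{-2}$.

## 4. Proper priors in the case $Q=I$

One might hope to obtain a proper Bayes minimax estimator by placing a proper prior on $\Sigma$ in Theorem 2.1. We show that no orthogonally invariant choice works, however large $p$ and $n$ are. The proof tests the risk against diffuse priors, as in the admissibility arguments of Blyth (1951) and Brown (1971). Here the test is made at nearly singular covariance matrices.

**Theorem 4.1.** *Let $n\ge p\ge3$ and $Q=I$. Let $\Pi$ be a probability distribution for $(\theta,\Sigma)$ such that*

(i) *$\Pi$ is invariant under $(\theta,\Sigma)\mapsto(O\theta,O\Sigma O')$ for all orthogonal $O$;*

(ii) *for almost every $\Sigma$, the marginal density of $X$ given $\Sigma$ is nonincreasing along rays from the origin.*

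*Then the Bayes estimator under (1.1) is not minimax. Condition (ii) holds whenever $\theta$, given $\Sigma$, is a mixture of centered normal distributions.*

*Proof.* The last assertion holds because the marginal is then a mixture of centered normal densities. Let $\phi_\Sigma$ be the $N_p(0,\Sigma)$ density and $\Lambda=\Sigma^{-1}$. Define

$$d\Pi_S=\frac{|\Lambda|^{n/2}e^{-\operatorname{tr}\Lambda S/2}}{\operatorname{tr}\Sigma}\,d\Pi,\qquad M(x,S)=\int\phi_\Sigma(x-\theta)\,d\Pi_S,\qquad Z(S)=\int M(x,S)\,dx.$$

Both $M$ and $Z$ decrease as $S$ increases in the matrix order. Since $\Pi$ is proper and $1/\operatorname{tr}\Sigma\le\operatorname{tr}\Lambda$,

$$0<Z(yS)\le C_S\,y^{-np/2-1}\qquad(y>0).\tag{4.1}$$

Also $\int\operatorname{tr}\Sigma\,d\Pi_S<\infty$. The Bayes estimator is $x-g(x,S)$, where $Mg=\int(x-\theta)\phi_\Sigma(x-\theta)\,d\Pi_S$. Suppose it is minimax.

Let $0<\sigma\le1/2$ and $S_0=\operatorname{diag}(1,\sigma^2,\dots,\sigma^2)$. Below, $C$ and $c$ denote positive constants depending only on $n$ and $p$. We will prove

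$$Z(3S_0)^2\le C\sigma\log(1/\sigma)\,Z(S_0/2)^2.\tag{4.2}$$

Rescaling $\theta$ and $\Sigma$ preserves (i), (ii) and minimaxity, so (4.2) then holds with $yS_0$ in place of $S_0$ for every $y>0$. Iteration gives

$$Z(6^{-j}S_0)\ge\big(C\sigma\log(1/\sigma)\big)^{-j/2}Z(S_0),$$

which contradicts (4.1) when $\sigma$ is small.

**Step 1: propriety forces shrinkage.** The bounded field $\psi_l(x)=x/\sqrt{1+\|x\|^2/l^2}$ has a positive semidefinite Jacobian, which tends to $I$ as $l\to\infty$. Stein's identity gives

$$\int\psi_l'g\,M\,dx=\int E\operatorname{tr}(\Sigma\nabla\psi_l(X))\,d\Pi_S.$$

By Fatou's lemma, $\int\|x\|\|g\|M\,dx\ge\int\operatorname{tr}\Sigma\,d\Pi_S$. Moreover

$$\operatorname{tr}\Sigma\ge\frac1{\Lambda_{11}}\ge\frac1{\operatorname{tr}\Lambda S_0}\ge e^{-\operatorname{tr}\Lambda S_0/2}.$$

Thus, for $S_0\le S\le2S_0$, Cauchy–Schwarz gives

$$Z(3S_0)^2\le Z(S_0)\int\|x\|^2\|g(x,S)\|^2M(x,S_0)\,dx.$$

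Under $W_p(n,S_0)$, the event $S_0\le S\le2S_0$ has a positive probability that does not depend on $\sigma$. Let $G(x)=E\|g(x,S)\|^2$, with $S\sim W_p(n,S_0)$. Then

$$Z(3S_0)^2\le CZ(S_0/2)\int\|x\|^2M(x,S_0)G(x)\,dx.\tag{4.3}$$

**Step 2: minimaxity limits shrinkage.** Write $x=(x_1,x_\perp)$ and $\|x\|_\sigma^2=\sigma^4x_1^2+\|x_\perp\|^2$. At $\Sigma=S_0$, minimaxity gives

$$E\|g\|^2\le2E(X-\theta)'g\qquad\text{for every }\theta.$$

For $\rho\ge\sigma$, let $V=\operatorname{diag}(\rho^2/\sigma^4,\rho^2,\dots,\rho^2)\ge S_0$, and average over $\theta\sim N_p(0,V-S_0)$. Then $X\sim N_p(0,V)$ and $E(X-\theta\mid X,S)=S_0V^{-1}X$. By Cauchy–Schwarz,

$$EG(X)\le4\operatorname{tr}(S_0^2V^{-1})=4p\sigma^4/\rho^2.$$

The density of $X$ is at least $c\sigma^2\rho^{-p}$ where $\|x\|_\sigma\le\rho$. Hence

$$\int_{\|x\|_\sigma\le\rho}G(x)\,dx\le C\sigma^2\rho^{p-2}\qquad(\rho\ge\sigma).\tag{4.4}$$

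**Step 3: the marginal cannot concentrate.** Let $\nu$ be the measure with density $M(\cdot,S_0/2)$. Its total mass is $Z(S_0/2)$.

If $O$ is a plane rotation through an angle at most $\sigma/3$, then

$$\|S_0^{1/2}Ov\|\le\|S_0^{1/2}v\|+\sigma\|v\|/3\le\tfrac43\|S_0^{1/2}v\|.$$

So $O'S_0O\le2S_0$, and by (i),

$$M(Ox,S_0/2)=M(x,O'S_0O/2)\ge M(x,S_0).$$

The function $M(\cdot,S_0/2)$ is invariant under rotations that fix the first axis, and it is nonincreasing along rays by (ii). Therefore $M(y,S_0/2)\ge M(x,S_0)$ whenever $\|x\|/2\le\|y\|\le\|x\|$ and the angles of $x$ and $y$ to the first axis differ by at most $\sigma/3$.

In polar coordinates, this set of $y$ has volume at least $c\sigma\|x\|^2(\sigma\|x\|+\|x_\perp\|)^{p-2}$. Hence

$$\|x\|^2M(x,S_0)\le\frac{C\,\nu\{y:\|x\|/2\le\|y\|\le\|x\|\}}{\sigma(\sigma\|x\|+\|x_\perp\|)^{p-2}}.\tag{4.5}$$

**Step 4: summation.** For $\rho=2^i\sigma$, $i\ge1$, consider the shell $\rho/2<\|x\|_\sigma\le\rho$. On it, $\sigma\|x\|+\|x_\perp\|\ge\rho/2$ and $\rho/2\le\|x\|\le\rho/\sigma^2$. By (4.4) and (4.5), the shell contributes at most

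$$C\sigma\,\nu\{y:\rho/4\le\|y\|\le\rho/\sigma^2\}$$

to the integral in (4.3). Each $y$ belongs to at most $C\log(1/\sigma)$ of these sets. The shells together therefore contribute at most $C\sigma\log(1/\sigma)Z(S_0/2)$.

It remains to treat $\|x\|_\sigma\le\sigma$. We claim that, for all $x$,

$$\|x\|^2M(x,S_0)\le C\sigma^{1-p}Z(S_0/2).$$

For $\|x\|\ge1$ this follows from (4.5). For $\|x\|<1$ it follows from $\phi_\Sigma\le|\Lambda|^{1/2}$ and $|\Lambda|^{1/2}e^{-\operatorname{tr}\Lambda S_0/4}\le C|S_0|^{-1/2}$. By (4.4), the remaining region contributes at most $C\sigma Z(S_0/2)$. Substitution in (4.3) proves (4.2). □

## 5. The case of general $Q$

The reduction to $Q=I$ does not require knowledge of $\Sigma$.

**Theorem 5.1.** *Let $Q$ be positive definite and let the loss be (1.1).*

(a) *Suppose $p,n,m,b$ and $h$ satisfy the conditions of Theorem 3.2. Let*

$$\theta\mid\Sigma,\lambda\sim N_p(0,\lambda^{-1}\Sigma Q\Sigma),\qquad(\lambda,\Sigma)\sim h(\lambda)\operatorname{tr}(Q\Sigma)|\Sigma|^{(n-m-p)/2}\,d\lambda\,d\Sigma.$$

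*The generalized Bayes estimator is*

$$\delta_h=X-Q^{-1}\langle ka_kR_kX\rangle,$$

*where $R_k=(S+kQ^{-1})^{-1}$ is used in (3.3). It is minimax, and its risk is everywhere below 1 if $\Delta>0$.*

(b) *Such priors with $\Delta>0$ exist whenever $p\ge5$ and $n\ge\max(20p,665)$.*

(c) *For every $p\ge5$ and $n\ge665$, including $p>n$, there is a generalized Bayes estimator whose risk is below 1 at every $(\theta,\Sigma)$.*

(d) *Let $n\ge p\ge3$. Suppose a proper prior satisfies condition (ii) of Theorem 4.1 and is invariant under $(\theta,\Sigma)\mapsto(O\theta,O\Sigma O')$ whenever $O'QO=Q$. Then its Bayes estimator is not minimax.*

*Proof.* Transform $X$, $\theta$ and $d$ by $Q^{1/2}$, and replace $S$ and $\Sigma$ by $Q^{1/2}SQ^{1/2}$ and $Q^{1/2}\Sigma Q^{1/2}$. The loss becomes (1.1) with $Q=I$. As in Theorem 4.1 of Strawderman (2003), risks and posterior means correspond. Parts (a) and (d) then follow from Theorems 3.1, 3.2 and 4.1 above.

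For (b), take the power prior, with $m$ slightly larger than $p$ and $b$ small. The conditions hold with $\Delta>0$ provided

$$n+1>\max\Big(20p,\ \frac{7p(p+14)}{p-4}\Big).$$

The second quantity is at most $665$ for $5\le p\le13$, and at most $20p$ for $p\ge14$.

For (c), split the transformed coordinates into blocks of sizes between 5 and 9. Take a prior supported on block diagonal $\Sigma$, with an independent prior (3.1) for each block chosen as in (b), and multiply it by $\operatorname{tr}\Sigma$. The likelihood factors on this support, so the generalized Bayes estimator applies $\delta_h$ to each block.

For arbitrary $\Sigma$, block diagonal or not, each block of $X$ is normal and is independent of the corresponding block of $S$, which is Wishart with $n$ degrees of freedom. Theorem 3.2 applies to each block, and the squared error risks add. □

## 6. Summary and Conclusions

We have studied hierarchical Bayes minimax estimation under general quadratic loss when the covariance matrix is entirely unknown. The main results are:

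(a) Normal scale mixtures with covariance proportional to $\Sigma Q\Sigma$, combined with a power prior on $|\Sigma|$, give explicit generalized Bayes minimax estimators under the conditions of Theorem 3.2. No bound on the condition number of $\Sigma$ is needed.

(b) Generalized Bayes estimators that dominate $X$ exist for every $Q$ whenever $p\ge5$ and $n\ge665$.

(c) For $n\ge p\ge3$, no invariant proper prior with radially nonincreasing marginals gives a minimax estimator. In particular, the proper Bayes conclusion of Theorem 2.1 fails for every invariant proper prior on $\Sigma$.

The constants in Theorem 3.2 have not been optimized. We have not proved admissibility of $\delta_h$, and our positive results do not cover $p=3,4$ or small $n$. Whether a proper prior outside the class in (c) can give a minimax estimator is left open.
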